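# Two-Index Problems Are Nearly Optimal among Flow Reductions of Multiindex Packing Problems with Independent Profits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study multiindex transportation problems in which a linear profit is maximized under upper bounds on subsums. A flow reduction is any list of networks, with gains allowed, that is fixed before the profits are known and whose flows are mapped affinely to admissible solutions. We prove that, for independent nonnegative random profits with finite means, every flow reduction can be replaced by one two-index transportation problem in the original variables. For a fixed number of constraint families, the expected profit drops by at most a factor polylogarithmic in the numbers of arcs and variables. Independence cannot be omitted. For problems with one bound per family and independent, identically distributed 0–1 profits, we obtain a formula for the best profit that flows can reach, valid up to such factors for every constraint structure. For equal index ranges and unit bounds on all subsums of one order, we also find the exact exponent of the worst-case ratio of polynomial-size reductions.

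## 1. INTRODUCTION

Multiindex transportation problems arise in resource distribution and planning [1] and in multimarginal optimal transport [2]. With two indices they are min-cost flow problems, for which very fast algorithms exist [3]. With three indices they already contain all of linear programming [4]. It is therefore natural to ask how much of a multiindex problem can be handed to a flow algorithm.

This question was studied in [1, 5, 6]. The main theorem of Afraimovich [6] says that a class of multiindex problems reduces to min-cost flows exactly when its family of summation sets is 2-embedded, that is, a union of two chains. Necessity is proved for exact reductions in which variables are arc flows and capacities are copies of the given bounds. It rests on total unimodularity, as does a related statement in [2]. A different scheme applies to problems with decomposition structure [7]. The paper [6] closes by asking for concepts of reduction that would widen the reach of flow algorithms.

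A much wider concept comes from the theory of exact and approximate extended formulations [8, 9]: one allows any network and any affine map from flows to solutions. General lower bounds on extended formulations do not help here, because a multiindex problem already has few inequalities. The closest earlier results concern special formulations. Fiorini and Pashkovich [10] proved exponential lower bounds for uncapacitated flow formulations and asked for bounds in the capacitated case. Jukna and Seiwert [11] proved limits on approximation by pure dynamic programming. These works exclude small formulations of particular problems.

We determine what flow reductions can achieve on *every* multiindex problem with upper bounds, when the profits are independent and nonnegative. Suppose that the problem has $N$ variables and a fixed number of constraint families. Whatever expected profit is reached by networks with $m$ arcs is reached, up to a factor $O(\ln^3m\,\ln^5N)$, by grouping the variables into rows and columns and bounding the sum in each group. Thus auxiliary variables, long paths, gains and the choice among many networks add only this factor to the simplest 2-embedded structure.

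The proof constructs dual solutions for an arbitrary network. Its starting point is the known fact that the solutions of a system with two variables per inequality are closed under taking medians (cf. [12]). We use random ultrametrics [13], heavy paths [14], monotonicity of supermodular maximizers [15], randomized rounding [16], and the separation of rare large values used in auction theory [17]. The two central steps are Lemma 2, which makes vertex potentials sparse, and Lemma 3, which replaces the median by a function whose cost can be controlled in every instance.

Section 2 describes the problems, and Section 3 defines the reductions. Section 4 proves the main result, Theorem 2. Section 5 evaluates the loss of flow reductions for every constraint structure with uniform data and draws worst-case consequences.

## 2. MULTIINDEX PACKING PROBLEMS

Let $[s]=\{1,\dots,s\}$, and let index $l\in[s]$ take $n_l\ge2$ values. A *cell* is a tuple of values of all indices. We write $T$ for the set of cells and $N=|T|$. For $f\subseteq[s]$ put $\bar f=[s]\setminus f$ and $n_f=\prod_{l\in f}n_l$.

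Fix a nonempty family $M\subseteq2^{[s]}$ and put $k=|M|$. A *constraint of type* $f\in M$ fixes the indices in $\bar f$ and bounds the sum of the variables over the indices in $f$. Let $J$ be the set of constraints, $T(j)$ the set of cells in constraint $j$, and $J(t)$ the set of constraints that contain cell $t$. For bounds $b_j>0$ and profits $c\in\mathbb R_+^T$, put

$$P=\Big\{x\in\mathbb R_+^T:\ \sum_{t\in T(j)}x_t\le b_j,\ j\in J\Big\},\qquad \operatorname{opt}_P(c)=\max_{x\in P}\langle c,x\rangle. \tag{1}$$

These are the problems of the class $W(M)$ of [6] with zero lower bounds and nonpositive costs. A zero upper bound merely deletes cells. Until Section 5 we use only that $1\le|J(t)|\le k$, so $P$ may be any packing polytope with a 0–1 matrix and at most $k$ ones per column. Empty constraints are discarded, so $|J|\le kN$. The largest value of $x_t$ on $P$ is $u_t=\min_{j\in J(t)}b_j$.

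Given probabilities $0<p_t\le1$, we denote by $\sigma$ the random set that contains each cell $t$ independently with probability $p_t$. Its indicator vector is $1_\sigma$. For a vector $p$ and a set $S$ we write $p(S)=\sum_{t\in S}p_t$. The letter $C$ denotes positive constants that depend only on $k$ (in Section 5, only on $s$) and may change from line to line.

**Lemma 1.** *Let $0\le\xi_t\le u_t$ for all $t$ and $\sum_{t\in T(j)}p_t\xi_t\le ab_j$ for all $j$. Then*

$$\mathbb E\operatorname{opt}_P(1_\sigma)\ge\frac1{1+ka}\sum_tp_t\xi_t.$$

**Proof.** Put $X_j=\xi(\sigma\cap T(j))$. Let $x_t=0$ outside $\sigma$, and for $t\in\sigma$ let

$$x_t=\xi_t\Big/\Big(1+\sum_{j\in J(t)}\frac{X_j-\xi_t}{b_j}\Big).$$

Since $\xi_t\le b_j$, the denominator is at least $X_j/b_j$ for every $j\in J(t)$. Hence $x\in P$. Given $t\in\sigma$, the denominator has mean at most $1+ka$, and Jensen's inequality applies. ∎

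## 3. REDUCTIONS

A *network polyhedron* is a nonempty set

$$Q=\{y:\ By=r,\ \underline y\le y\le\overline y\},$$

where every column of the matrix $B$ has at most two nonzero entries. All data are real, and upper bounds may be infinite. The rows of $B$ are called vertices and its columns are called arcs. Ordinary flows with two-sided capacities and flows with gains are special cases.

**Definition 1.** A *flow reduction* of $P$ is a finite list of network polyhedra $Q_i$ with affine maps $\pi^i:Q_i\to P$. Its *size* $m$ is the total number of arcs. Its *value* is

$$\operatorname{val}(c)=\max_i\max_{y\in Q_i}\langle c,\pi^i(y)\rangle.$$

It has *ratio* $\varrho$ if $\operatorname{val}(c)\ge\operatorname{opt}_P(c)/\varrho$ for all $c\ge0$.

We assume that every network has an arc and that $m\ge2$. The function $\operatorname{val}$ is monotone, subadditive and positively homogeneous. For 2-embedded $M$, the construction of [1] gives size $O(N)$ and ratio 1.

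**Remark.** The networks may depend in any way on $P$ and on the distribution of the profits, and no limit is placed on the time spent to find them. They may not depend on the realized profits.

Affine recovery of the solution is a mild requirement. If the arc profits depend linearly on $c$, then the flow objective equals $\langle c,\pi(y)\rangle$ for a linear map $\pi$. If the flow optimum never exceeds the true optimum for any real $c$, then $\pi(Q)\subseteq P$ by separation.

**Definition 2.** Take a set $T'\subseteq T$ and two partitions of it, whose classes we call *rows* and *columns*. Give every class a positive capacity. Let $P'$ consist of the vectors $x\ge0$ that vanish outside $T'$ and whose sum over each class is at most its capacity. If $P'\subseteq P$, we call $P'$ a *two-index restriction* of $P$.

Optimization over $P'$ is an ordinary transportation problem, in which each cell is an arc from its row to its column. With one slack arc per class, it is a flow reduction of size at most $3N$.

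## 4. REPLACING A FLOW REDUCTION BY A TWO-INDEX PROBLEM

We introduce certificates, which assign prices to constraints. Theorem 1 shows that the cost of a certificate bounds the value of every flow reduction. Lemma 4 shows that some two-index restriction nearly attains the cost of some certificate.

For prices $w_j>0$, put $\|z\|_w=\sum_jw_j|z_j|$.

**Lemma 2.** *Let $z_1,\dots,z_n\in\mathbb R^J$, $n\ge2$. There are random vectors $\tilde z_1,\dots,\tilde z_n$ such that always $w(\operatorname{supp}\tilde z_v)<1/64$, and the errors $\Delta_v=z_v-\tilde z_v$ satisfy*

$$\mathbb E\|\alpha\Delta_v+\alpha'\Delta_{v'}\|_\infty\le C\ln^2n\;\|\alpha z_v+\alpha'z_{v'}\|_w \tag{2}$$

*for all $v,v'$ and all real $\alpha,\alpha'$.*

**Proof.** We replace zero vectors by zero, and proportional vectors by vectors in the same proportion. So we may assume that $\|z_v\|_w=1$ and that no two vectors are proportional. Then

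$$\delta(v,v')=\min\{\|z_v-z_{v'}\|_w,\ \|z_v+z_{v'}\|_w\}$$

is a metric bounded by 2.

By [13], for every metric $\delta$ on at most $n$ points there is a random ultrametric $U\ge\delta$ with $\mathbb EU(v,v')\le C\ln n\;\delta(v,v')$. Truncate $U$ at 2 and round its positive values up to powers of two. These properties are preserved.

The balls of $U$ form a tree under inclusion. Represent a one-point ball by its point, and any other ball by the representative of one of its largest children. Let $o$ represent the whole space. For $v\ne o$, let $X_v$ be the smallest ball that contains $v$ and is not represented by $v$. Call the representative $v^*$ of $X_v$ the *parent* of $v$.

If $v^*\neq o$, then $X_v$ lies in a child of $X_{v^*}$ other than the chosen largest one. Both the size and the diameter therefore at least double from $X_v$ to $X_{v^*}$. Thus the parent relation defines a tree with root $o$ and depth at most $\log_2n$. The path from a point of a ball to the representative of that ball has $\delta$-length at most twice the ball's diameter. In particular, the path from $v$ to $v'$ has length at most $4U(v,v')$, and every path to the root has length at most 4.

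Going down from the root, choose signs $\varsigma_v=\pm1$ such that $\|\varsigma_vz_v-\varsigma_{v^*}z_{v^*}\|_w=\delta(v,v^*)$. Put $\theta=64(1+\log_2n)$. Let $H(x)$ keep the coordinates of $x$ with $|x_j|>\theta\|x\|_w$ and set the others to zero. Then

$$w(\operatorname{supp}H(x))<1/\theta,\qquad\|x-H(x)\|_\infty\le\theta\|x\|_w.$$

Define

$$\tilde z_o=H(z_o),\qquad\varsigma_v\tilde z_v=\varsigma_{v^*}\tilde z_{v^*}+H(\varsigma_vz_v-\varsigma_{v^*}z_{v^*}).$$

The bound on the depth gives the bound on the supports. Summing along tree paths, with $U=U(v,v')$, we get

$$\|\Delta_v\|_\infty\le5\theta,\qquad\|\varsigma_v\Delta_v-\varsigma_{v'}\Delta_{v'}\|_\infty\le4\theta U,\qquad\|\varsigma_vz_v-\varsigma_{v'}z_{v'}\|_w\le4U. \tag{3}$$

For each $\varepsilon=\pm1$ it follows that

$$\|\Delta_v+\varepsilon\Delta_{v'}\|_\infty\le5\theta\big(\|z_v+\varepsilon z_{v'}\|_w+4U\big).$$

Indeed, for $\varepsilon=-\varsigma_v\varsigma_{v'}$ this follows from the second inequality in (3). For the other sign, the third inequality shows that the bracket is at least $\|2z_v\|_w=2$, and the first inequality applies. Taking expectations proves (2) for $\alpha=1$, $\alpha'=\pm1$.

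By symmetry and scaling, it remains to treat $\alpha=1$ and $\alpha'=\varepsilon a$ with $0\le a\le1$. Put $D=\|z_v+\varepsilon az_{v'}\|_w$. Then $1-a\le D$, and hence $\|z_v+\varepsilon z_{v'}\|_w\le2D$. Moreover,

$$\|\Delta_v+\varepsilon a\Delta_{v'}\|_\infty\le\|\Delta_v+\varepsilon\Delta_{v'}\|_\infty+5\theta D,$$

which gives (2). ∎

A *half-cell* is a pair $(t,A)$ with $A\subseteq J(t)$. Its *mass* is $p_t$. Its *complement* is $(t,\bar A)$, where $\bar A=J(t)\setminus A$.

**Definition 3.** A *certificate* for $(P,p)$ consists of prices $w_j>0$ and a set of *marked* half-cells with the following two properties. Here $q(R)$ is the total mass of the marked half-cells $(t,A)$ with $A\subseteq R$.

(C1) Of any two complementary half-cells, at least one is marked.

(C2) If $R\subseteq J$ and $w(R)<1/4$, then $q(R)\le2w(R)$.

The *cost* of the certificate is $W=\sum_jw_jb_j$.

The function $q$ is monotone and supermodular. By (C2), no $(t,\varnothing)$ is marked, so every $(t,J(t))$ is marked. Using (C2) when $w(J(t))<1/4$, and $p_t\le1$ otherwise, we obtain

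$$p_t\le4w(J(t)). \tag{4}$$

**Lemma 3.** *Suppose a certificate has all $w_j\ge2^{-L}$, where $L\ge1$. There are real functions $\psi_t$, $t\in T$, defined on the vectors $z\in\mathbb R^J$ with $w(\operatorname{supp}z)<1/32$, such that $\psi_t(\alpha z)=\alpha\psi_t(z)$ for all real $\alpha$. Moreover, if $z\le z'$ are supported in a common set of price less than $1/32$, then*

$$\min_{j\in J(t)}(z'_j-z_j)\le\psi_t(z')-\psi_t(z)\le CL\|z'-z\|_\infty, \tag{5}$$

$$\sum_tp_t\big(\psi_t(z')-\psi_t(z)\big)\le C\|z'-z\|_w. \tag{6}$$

**Proof.** *Step 1: closures.* Call $S\subseteq J$ *small* if $w(S)<1/16$. For small $S$ and $K\ge4$, put

$$F_K(S)=\max\{q(R)-Kw(R):\ R\supseteq S,\ w(R)<1/4\}.$$

Let $\operatorname{cl}_KS$ be a maximizer of greatest price. By (C2), a maximizer $R$ satisfies $(2-K)w(R)\ge-Kw(S)$. Hence $w(R)\le2w(S)<1/8$.

For small sets $S\subseteq S'$ and $K\ge K'\ge4$, we have

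$$\operatorname{cl}_KS\subseteq\operatorname{cl}_{K'}S'. \tag{7}$$

To see this, call the two closures $R$ and $R'$. Supermodularity and the optimality of $R$ give

$$q(R\cup R')-q(R')\ge q(R)-q(R\cap R')\ge Kw(R\setminus R').$$

Since $w(R\cup R')<1/4$, the union is also a maximizer for $(S',K')$, so it equals $R'$. The same argument shows that closures are unique.

Again let $S\subseteq S'$ be small. Clearly $F_4(S')\le F_4(S)$. The competitor $S'\cup\operatorname{cl}_8S$ gives $F_8(S')\ge F_8(S)-8w(S'\setminus S)$. The function $K\mapsto F_K(S)$ is piecewise linear, with slope $-w(\operatorname{cl}_KS)$ away from its breakpoints. Therefore

$$\int_4^8\big(w(\operatorname{cl}_KS')-w(\operatorname{cl}_KS)\big)\,dK\le8w(S'\setminus S).$$

By the optimality of $\operatorname{cl}_KS$, the difference of the values of $q$ on the two closures is at most $K$ times the difference of their prices. Thus

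$$\int_4^8\big(q(\operatorname{cl}_KS')-q(\operatorname{cl}_KS)\big)\,dK\le64w(S'\setminus S). \tag{8}$$

*Step 2: a contraction.* Let $\deg_jR$ be the mass of the marked half-cells $(t,A)$ with $j\in A\subseteq R$. For small $S$, define $\Theta(S)\in[0,1]^J$ by

$$\Theta(S)_j=\frac14\int_4^8\min\Big\{1,\ \frac{\deg_j(\operatorname{cl}_KS)}{32kw_j}\Big\}\,dK.$$

This map is monotone, and $\Theta(\varnothing)=0$. Each half-cell contributes to at most $k$ degrees, so (8) gives

$$\|\Theta(S')-\Theta(S)\|_w\le\tfrac12w(S\,\triangle\,S')$$

for nested sets. Passing through $S\cap S'$ gives the same bound for all small sets. For $x\ge0$ with small support, put

$$\Theta(x)=\int_0^\infty\Theta(\{j:x_j>\tau\})\,d\tau.$$

This extension is monotone and positively homogeneous, and it has Lipschitz constant $1/2$ in $\|\cdot\|_w$. It has Lipschitz constant 1 in $\|\cdot\|_\infty$, because $\|x'-x\|_\infty\le\epsilon$ implies $\{x'>\tau+\epsilon\}\subseteq\{x>\tau\}$.

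Fix $S_0$ with $w(S_0)<1/32$. The set $S_1=\operatorname{cl}_4S_0$ is small, and $\operatorname{cl}_4S_1=S_1$. By (7), $\Theta$ maps vectors supported in $S_1$ to vectors supported in $S_1$. So, for $z\ge0$ supported in $S_0$, the iteration $x\mapsto z+\Theta(x)$ started at zero converges to the unique solution supported in $S_1$ of

$$\hat z=z+\Theta(\hat z).$$

The iteration does not involve $S_0$, so $\hat z$ depends only on $z$. The map $z\mapsto\hat z$ is monotone and positively homogeneous. For $0\le z\le z'$ supported in $S_0$,

$$\hat z'-\hat z\ge z'-z,\qquad\|\hat z'-\hat z\|_w\le2\|z'-z\|_w,\qquad\|\hat z'-\hat z\|_\infty\le(L+3)\|z'-z\|_\infty. \tag{9}$$

The first two inequalities follow from monotonicity and contraction. For the third, iterate $x\mapsto z'+\Theta(x)$ from $\hat z$, and put $\epsilon=\|z'-z\|_\infty$. Step number $i=0,1,\dots$ has maximum norm at most $\epsilon$ and $w$-norm at most $2^{-i}\epsilon$. Its maximum norm is therefore at most $\epsilon\min\{1,2^{L-i}\}$. Summing over $i$ gives the claim.

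*Step 3: level sets are closed.* Let $R=\{\hat z>\tau\}$ with $\tau\ge0$, and let $R^*=\operatorname{cl}_{32k}R$. Suppose that $j\in R^*\setminus R$. Comparison with $R^*\setminus\{j\}$ gives $\deg_jR^*\ge32kw_j$. By (7), $\Theta(R)_j=1$.

Choose $\tau'>\tau$ with $\{\hat z>\tau'\}=R$. Every level set below $\tau'$ contains $R$, so $\hat z_j\ge\Theta(\hat z)_j\ge\tau'$. This contradicts $j\notin R$. Hence $R^*=R$, and

$$q(R')-q(R)\le32k\,w(R'\setminus R)\qquad\text{whenever }R\subseteq R'\subseteq S_1. \tag{10}$$

*Step 4: the functions.* For $z\ge0$, put

$$\varphi_t(z)=\sum_{A:\ (t,A)\text{ marked}}\ \min_{j\in A}\hat z_j.$$

For general $z=z^+-z^-$, put $\psi_t(z)=\varphi_t(z^+)-\varphi_t(z^-)$. This function is odd, positively homogeneous and monotone. The upper bound in (5) follows from (9). Since

$$\sum_tp_t\varphi_t(z)=\int_0^\infty q(\{\hat z>\tau\})\,d\tau,$$

inequalities (9) and (10) give (6) with $C=64k$.

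For the lower bound in (5), cut the segment from $z$ to $z'$ into pieces on which no coordinate changes sign. Both sides of the bound are additive over the pieces, so consider one piece. Let $A$ consist of the $j\in J(t)$ whose coordinates are nonnegative throughout it. If $(t,A)$ is marked, the corresponding term of $\varphi_t(z^+)$ grows by at least the required amount, by the first inequality in (9). Otherwise $(t,\bar A)$ is marked, and the corresponding term of $\varphi_t(z^-)$ falls by at least that amount. All other terms contribute nonnegatively. ∎

**Theorem 1.** *Let $u_t\le2$ for all $t$. Suppose that $(P,p)$ has a certificate of cost $W$ with all $w_j\ge2^{-L}$, $L\ge1$. Then every flow reduction of size $m$ satisfies*

$$\mathbb E\operatorname{val}(1_\sigma)\le CL\ln^3m\;(W+1).$$

**Proof.** *Standard form.* Consider one network of the list, and shift its lower bounds to zero. For an arc with a finite upper bound, add a variable $y'_e\ge0$ and the equation $y_e+y'_e=\overline y_e$. If $y_e$ occurred in two equations, substitute $\overline y_e-y'_e$ for it in one of them. Finally, add one arc whose flow is fixed at 1. Now

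$$Q=\{y\ge0:\ By=r\},$$

still with at most two nonzero entries per column. There are $O(m)$ arcs and, after deleting zero rows, $O(m)$ vertices.

Coordinate $t$ of the affine map is nonnegative on $Q$. By the affine Farkas lemma, it equals $\langle\pi_t,y\rangle$ on $Q$ for some vector $\pi_t\ge0$; the constant term is placed on the fixed arc. By linear programming duality, for each $j$ there is a vector $\phi_j$ such that

$$\ell_j:=B^{\mathsf T}\phi_j\ge\sum_{t\in T(j)}\pi_t,\qquad\langle r,\phi_j\rangle\le b_j.$$

For a vertex $v$, put $z_v=(\phi_j(v))_{j\in J}$. If arc $e$ has entries $\alpha,\alpha'$ (possibly zero) at vertices $v,v'$, then

$$\ell(e):=(\ell_j(e))_{j\in J}=\alpha z_v+\alpha'z_{v'}\ge0.$$

Put $\lambda(e)=\|\ell(e)\|_w$. From these relations and (4),

$$\langle\lambda,y\rangle\le W\quad(y\in Q),\qquad\sum_tp_t\pi_t(e)\le4\lambda(e). \tag{11}$$

*Vertex potentials.* Apply Lemma 2 to the vectors $z_v$, and define

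$$G_t=B^{\mathsf T}\big(\psi_t(\tilde z_v)\big)_v.$$

The number $\langle G_t,y\rangle$ is the same for all $y\in Q$.

Fix an arc $e$ as above. Put $z'=\alpha\tilde z_v$ and $z=-\alpha'\tilde z_{v'}$, so that $G_t(e)=\psi_t(z')-\psi_t(z)$. The union $S$ of the supports of $z$ and $z'$ has price less than $1/32$. Let

$$\epsilon=\|z'-z-\ell(e)\|_\infty,\qquad z''=z'+\epsilon1_S.$$

Lemma 2 gives $\mathbb E\epsilon\le C\ln^2m\;\lambda(e)$. For $j\in S$ we have $\ell_j(e)\le z''_j-z_j\le\ell_j(e)+2\epsilon$. For $j\notin S$ we have $\ell_j(e)\le\epsilon$. In particular, $z''\ge z$ and $z''\ge z'$.

If $J(t)\subseteq S$, then (5) gives $\pi_t(e)\le\psi_t(z'')-\psi_t(z)$. Otherwise $\pi_t(e)\le\epsilon$. In both cases

$$\pi_t(e)\le G_t(e)+H_t(e),\qquad H_t(e):=\psi_t(z'')-\psi_t(z')+\min\{\pi_t(e),\epsilon\}\ge0.$$

Also $G_t(e)^+\le\psi_t(z'')-\psi_t(z)$. By (5), (6) and (11),

$$H_t(e)\le CL\epsilon,\qquad\sum_tp_t\big(G_t(e)^++H_t(e)\big)\le C(\lambda(e)+\epsilon).$$

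Now average over the randomness of Lemma 2. Put $h_t=\mathbb EH_t$ and $\gamma_t=\min\{2,(\mathbb E\langle G_t,y\rangle)^+\}$. Since $\langle\pi_t,y\rangle\le u_t\le2$, we obtain

$$\langle\pi_t,y\rangle\le\gamma_t+\langle h_t,y\rangle\qquad(y\in Q). \tag{12}$$

With $\eta=CL\ln^2m$ we also have

$$h_t(e)\le\eta\lambda(e),\qquad\sum_tp_th_t(e)\le\eta\lambda(e),\qquad\sum_tp_t\gamma_t\le\eta W. \tag{13}$$

None of these quantities depends on $\sigma$.

*Random profits.* For $a\in[0,1]^T$, independence and the inequality $e^{a_t}\le1+2a_t$ give

$$\mathbb E\exp\big(a(\sigma)-2\langle p,a\rangle\big)\le1. \tag{14}$$

From every network of the list, collect the vector $(\gamma_t/2)_t$ and the vectors $(h_t(e)/(\eta\lambda(e)))_t$ for the arcs with $\lambda(e)>0$. This gives at most $4m$ vectors $a\in[0,1]^T$. Let $Z$ be the maximum of 0 and the numbers $a(\sigma)-2\langle p,a\rangle$. By (14) and Jensen's inequality, $\mathbb EZ\le\ln(4m+1)$.

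By (11)–(13), every flow in every network satisfies

$$\sum_{t\in\sigma}\langle\pi_t,y\rangle\le2\eta W+2Z+\eta(2+Z)W.$$

Taking the maximum and then the expectation proves the theorem. ∎

**Lemma 4.** *Suppose that $|T|\le N$, $N\ge2$, $1\le u_t<2$ for all $t$, $b_j\le2N$ for all $j$, and $p(T)>1$. Then for some $\Lambda\ge1/2$ there exist*

*(a) a certificate of cost at most $5\Lambda$ with all $w_j\ge1/(kN^2)$;*

*(b) a two-index restriction $P'$ with $\mathbb E\operatorname{opt}_{P'}(1_\sigma)\ge\Lambda/(C\ln^2N)$.*

**Proof.** A *group* is a set $G$ of half-cells of total mass at most 1. It *reserves* the constraints in $R(G)=\bigcup_{(t,A)\in G}A$. Every set of half-cells of mass greater than 1 contains a group of mass at least $1/2$.

Let $\Lambda$ be the maximum of $\sum_{t,A}p_tx_{t,A}$ over nonnegative variables $x_{t,A}$ and $\nu_G$, subject to

$$x_{t,A}\le\sum_{G\ni(t,A)}\nu_G,\qquad x_{t,A}\le\sum_{G\ni(t,\bar A)}\nu_G,\qquad\sum_{G:\ j\in R(G)}\nu_G\le b_j. \tag{15}$$

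A constraint that attains $u_t$ lies in $A$ or in $\bar A$, so $x_{t,A}\le u_t<2$.

To see that $\Lambda\ge1/2$, choose cells of total mass between $1/2$ and 1. Give weight 1 to the group of their half-cells $(t,J(t))$ and to the group of their half-cells $(t,\varnothing)$. This is admissible because all $b_j\ge1$.

(a) Duality gives nonnegative numbers $\alpha_{t,A},\beta_{t,A},w_j$ with $\sum_jw_jb_j=\Lambda$ and $\alpha_{t,A}+\beta_{t,A}\ge1$, such that every group satisfies

$$\sum_{(t,A)\in G}p_t\big(\alpha_{t,A}+\beta_{t,\bar A}\big)\le w(R(G)).$$

Mark $(t,A)$ when $\alpha_{t,A}+\beta_{t,\bar A}\ge1/2$. Then (C1) holds, and a group $G$ of marked half-cells has mass at most $2w(R(G))$. If $q(R)\le1$, this gives $q(R)\le2w(R)$. If $q(R)>1$, it gives $w(R)\ge1/4$. So (C2) holds.

Finally, increase every price by $1/(kN^2)$. This preserves (C2) and adds at most $2\le4\Lambda$ to the cost.

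(b) Take an optimal solution of (15). For each $t$, let $x_t=x_{t,A_t}$ be the largest of the $x_{t,A}$. Then $\sum_tp_tx_t\ge2^{-k}\Lambda$. Cells with $x_t<2^{-k-2}/N$ contribute at most $2^{-k-1}\Lambda$. Hence for some power of two $\theta\le1$, the set $T_\theta=\{t:\theta\le x_t<2\theta\}$ satisfies

$$\theta\,p(T_\theta)\ge\Lambda/(C\ln N).$$

Select each group as a row with probability $\min\{1,\nu_G/\theta\}$, and as a column with the same probability, all independently. Let $T'$ consist of those $t\in T_\theta$ for which $(t,A_t)$ lies in a selected row and $(t,\bar A_t)$ lies in a selected column. Each $t\in T_\theta$ belongs to $T'$ with probability at least $(1-1/e)^2>1/3$. Therefore $p(T')\ge p(T_\theta)/6$ with probability at least $1/5$.

The number $X_j$ of selected rows and columns that reserve $j$ has mean at most $2b_j/\theta$. As in (14), it exceeds $4b_j/\theta+\ln(6|J|)$ with probability at most $1/(6|J|)$. Put $D=4+\ln(6|J|)$. Since $b_j/\theta\ge1$, all the inequalities $X_j\le Db_j/\theta$ hold together with probability at least $5/6$.

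Fix an outcome in which both events occur. Assign each $t\in T'$ to one selected row containing $(t,A_t)$ and to one selected column containing $(t,\bar A_t)$. Give every class capacity $\theta/D$. Each cell of $T'\cap T(j)$ belongs to a row or a column that reserves $j$. The sum over $T(j)$ is thus at most $X_j\theta/D\le b_j$, so $P'\subseteq P$.

Every class has mass at most 1. Lemma 1, applied to $P'$ with $\xi_t=\theta/D$, gives expected profit at least $\theta p(T')/(3D)$. ∎

**Theorem 2.** *Let $P$ be any polytope (1) with $N\ge2$ cells and at most $k$ constraints per cell. Let the profits $c_t\ge0$ be independent random variables with finite means. For every flow reduction of size $m$ there is a two-index restriction $P'$, not depending on the realized profits, such that*

$$\mathbb E\operatorname{val}(c)\le C\ln^3m\,\ln^5N\cdot\mathbb E\operatorname{opt}_{P'}(c),$$

*where $C$ depends only on $k$.*

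**Proof.** (1) First suppose that there are at most $N$ cells, that $1\le u_t<2$, and that $c=1_\sigma$. We claim that some restriction satisfies

$$\mathbb E\operatorname{val}(1_\sigma)\le C\ln^3m\,\ln^3N\cdot\mathbb E\operatorname{opt}_{P'}(1_\sigma). \tag{16}$$

If $p(T)\le1$, the left side is at most $2p(T)$. One row and one column of capacity 1 give at least $p(T)/3$, by Lemma 1. If $p(T)>1$, replace each $b_j$ by $\min\{b_j,2N\}$, which does not change $P$. Then Lemma 4 and Theorem 1 give (16).

(2) In general, put $Y_t=u_tc_t$ and $V=\mathbb E\max_tY_t$. We may assume that $V>0$. Let $T_i=\{t:2^i\le u_t<2^{i+1}\}$ for integers $i$. Constraint $j$ meets $T_i$ only if $2^i\le b_j$. Taking each nonempty $T_i$ as both a row and a column, with capacity $2^{i-1}$, therefore gives a restriction $P_0$. Its expected profit is at least $V/4$.

Profits with $Y_t<V/N$ contribute at most $V$ to any solution. For the large profits, note that the event "$Y_{t'}<2V$ for all $t'\ne t$" is independent of $Y_t$ and has probability at least $1/2$. Hence

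$$\sum_t\mathbb E[Y_t;\ Y_t\ge2V]\le2\sum_t\mathbb E\big[Y_t;\ t\text{ is the only cell with }Y_t\ge2V\big]\le2V.$$

The remaining values of $Y_t$ are covered by $O(\ln N)$ intervals $[a,2a)$. For such an interval, put $\sigma_i=\{t\in T_i:a\le Y_t<2a\}$. On $\sigma_i$ we have $2^{-i-1}a\le c_t\le2^{1-i}a$. By subadditivity, one of the intervals satisfies

$$\mathbb E\operatorname{val}(c)\le3V+C\ln N\sum_i2^{-i}a\;\mathbb E\operatorname{val}(1_{\sigma_i}). \tag{17}$$

For each $i$, keep only the cells that belong to $\sigma_i$ with positive probability. Projecting the flow reduction to these coordinates gives a flow reduction of the smaller problem. After scaling by $2^{-i}$, case (1) applies. Scaling back, we obtain a restriction $P_i'$ of $P$, supported in $T_i$, that satisfies (16) for $\sigma_i$.

A point of $P'_i$ contributes at most $\min\{b_j,N2^{i+1}\}$ to constraint $j$, and contributes nothing if $2^i>b_j$. The sum of these bounds over $i$ is at most $(\log_2N+4)b_j$. So we may take all the rows and columns together and divide their capacities by $\log_2N+4$. The resulting restriction $P'$ satisfies

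$$\mathbb E\operatorname{opt}_{P'}(c)\ge\frac1{\log_2N+4}\sum_i2^{-i-1}a\;\mathbb E\operatorname{opt}_{P'_i}(1_{\sigma_i}).$$

By (16) and (17), the better of $P_0$ and $P'$ has the required property. ∎

## 5. REDUCIBILITY OF UNIFORM MULTIINDEX PROBLEMS

Call a multiindex problem *uniform* if all constraints of type $f$ have the same bound $b_f$. Scale so that $\min_{f\in M}b_f=1$, and let all $p_t$ equal a number $p\in[1/N,1]$.

For $d\in\prod_l[1,n_l]$, write $d_f=\prod_{l\in f}d_l$. Let $\mathcal D$ be the set of such vectors with $d_{[s]}\ge pN$, and define

$$\rho=\min_{d,d'\in\mathcal D}\ \max_{f\in M}\ \frac{\min\{d_f,d'_f\}}{b_f}. \tag{18}$$

Clearly $1\le\rho\le pN$. For fixed $M$, the number $\ln\rho$ is the minimum of finitely many linear programs in the variables $\ln d_l$ and $\ln d'_l$.

**Theorem 3.** *For every uniform problem and every $p\in[1/N,1]$, some two-index restriction satisfies*

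$$\mathbb E\operatorname{opt}_{P'}(1_\sigma)\ge\frac{pN}{C\rho},$$

*while every flow reduction of size $m$ satisfies*

$$\mathbb E\operatorname{val}(1_\sigma)\le C\ln^3m\,\ln N\cdot\frac{pN}\rho.$$

**Proof.** *Construction.* Let $d,d'$ attain (18). Split the range of index $l$ into $\lceil d_l\rceil$ blocks, each of size at most $2n_l/d_l$. Take the products of blocks as rows, and define the columns in the same way from $d'$. A constraint of type $f$ meets at most $2^sd_f$ rows and at most $2^sd'_f$ columns. The common capacity $2^{-s}/\rho$ therefore gives $P'\subseteq P$. Every class has mass at most $2^s$, so Lemma 1 gives the first inequality.

*Upper bound.* Replacing $b_f$ by $\min\{b_f,N\}$ changes neither $P$ nor $\rho$, so assume $b_f\le N$. For $A\subseteq M$, put

$$\rho(A)=\min_{d\in\mathcal D}\max_{f\in A}d_f/b_f,\qquad\rho(\varnothing)=0.$$

Identify each $J(t)$ with $M$, and mark $(t,A)$ when $\rho(A)\ge\rho$. By (18), condition (C1) holds. Give each constraint of type $f$ the price

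$$w_j=\frac{2^kpN}{\rho\,b_fn_{\bar f}}\ge N^{-2}.$$

The total cost is $k2^kpN/\rho$. By Theorem 1, it remains to verify (C2).

Let $w(R)<1/4$, and let $A$ be marked. Let $S$ be the set of cells whose constraints of the types in $A$ all lie in $R$. It suffices to show $p|S|\le2^{-k}w(R)$, since there are at most $2^k$ choices of $A$. Assume $S\ne\varnothing$, and write $S_g$ for its projection to the indices in $g$.

We use the entropy proof of the box theorem of Bollobás and Thomason [18]. Let $(t_1,\dots,t_s)$ be uniform on $S$, and put $a_l=\exp H(t_l\mid t_1,\dots,t_{l-1})$, where $H$ is the Shannon entropy. The chain rule, and the fact that conditioning does not increase entropy, give

$$1\le a_l\le n_l,\qquad\prod_la_l=|S|,\qquad\prod_{l\in g}a_l\le|S_g|.$$

For $d_l=n_l/a_l$ we thus have

$$d_{[s]}=\frac N{|S|},\qquad d_f\le\frac N{|S|}\cdot\frac{|S_{\bar f}|}{n_{\bar f}}.$$

Increasing coordinates of $d$ by factors whose product is $\max\{1,p|S|\}$, we reach a point of $\mathcal D$. Hence

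$$\rho\le\rho(A)\le\max\{1,p|S|\}\,\frac N{|S|}\,\max_{f\in A}\frac{|S_{\bar f}|}{b_fn_{\bar f}}.$$

For $f\in A$, the set $R$ contains at least $|S_{\bar f}|$ constraints of type $f$. Rearranging gives $\min\{1,p|S|\}\le2^{-k}w(R)$. The right side is less than 1, so $p|S|\le2^{-k}w(R)$. ∎

Call the data *light* if $pn_f\le b_f$ for all $f\in M$, that is, if $1_\sigma$ satisfies the constraints on average. Lemma 1 then gives

$$\frac{pN}{k+1}\le\mathbb E\operatorname{opt}_P(1_\sigma)\le pN.$$

Thus for light data, $\rho$ is the factor lost by the best flow reduction of polynomial size, up to logarithms. In particular, a flow reduction of size $m$ and ratio $\varrho$ must satisfy

$$\varrho\ge\frac{\rho}{C\ln^3m\,\ln N}. \tag{19}$$

The criterion of [6] now reappears as the condition under which (18) always equals one.

**Corollary 1.** *If $M$ is 2-embedded, then $\rho=1$ for all light data. Otherwise, for every $n\ge2$ there are light data with $N\le2^sn^4$ and $\rho\ge\sqrt{n/2^s}$.*

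**Proof.** For a chain in $M$, order the indices so that the complements of its members are initial segments. Raise the $d_l$ from 1 toward $n_l$ in this order until $d_{[s]}=pN$. Then $d_f=\max\{1,pn_f\}\le b_f$ on the chain. Two chains give the two vectors $d$ and $d'$.

If $M$ is not 2-embedded, it contains three pairwise incomparable sets $f_1,f_2,f_3$ [6, Theorem 3]. There is a set $g$ of at most four indices on which their traces are distinct and of equal size. The three cases below correspond to the three patterns in [6, Lemma 2].

- If each $f_i$ has an index outside the other two sets, take three such indices.
- If each pair has a common index outside the third set, take three such indices.
- Otherwise we may assume $f_1\subseteq f_2\cup f_3$. Incomparability gives an index in $(f_1\cap f_2)\setminus f_3$ and one in $(f_1\cap f_3)\setminus f_2$. Since the second case fails, $f_2\cap f_3\subseteq f_1$. Add one index from $f_2\setminus f_1$ and one from $f_3\setminus f_1$.

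Put $n_l=n$ on $g$ and $n_l=2$ elsewhere. Put $b_f=1$ for the three sets and $b_f=N$ for the others. Let $p=1/\max_in_{f_i}$. These data are light. For $d\in\mathcal D$ and $i\ne i'$,

$$d_{f_i}d_{f_{i'}}\ge d_{f_i\cup f_{i'}}\ge p\,n_{f_i\cup f_{i'}}\ge n/2^s.$$

In (18), one of the two vectors attains the inner minimum for at least two of the three sets. This proves the bound. ∎

For the classical structures, in which all subsums of one order are bounded, independent profits are already the worst case up to logarithms. For $1\le h<s$, define

$$\kappa(s,h)=\min_{\zeta,\zeta'}\ \max_{|f|=s-h}\ \min\{\zeta(f),\zeta'(f)\},$$

where $\zeta$ and $\zeta'$ range over the vectors in $[0,1]^s$ with coordinate sum $h$.

**Theorem 4.** *Let $M$ consist of all sets of size $s-h$, let all $n_l=n$, and let all bounds equal 1. Put $\kappa=\kappa(s,h)$. Every flow reduction of size $m$ has ratio at least $n^\kappa/(C\ln^3m\,\ln n)$. For fixed $s$, a list of polynomially many two-index restrictions has ratio $Cn^\kappa$.*

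**Proof.** For $p=n^{h-s}$ the data are light and $\rho=n^\kappa$. So (19) gives the lower bound.

Let $\zeta,\zeta'$ attain $\kappa$. Map the range of index $l$ at random to $\lceil n^{\zeta_l}\rceil$ blocks, so that two distinct values collide with probability at most $n^{-\zeta_l}$. A uniform choice from a suitable family of $O(n^2)$ maps has this property [19]. Choose the maps independently for different indices, and take the products of blocks as rows. Define the columns likewise from $\zeta'$. As in Theorem 3, the capacity $\theta=2^{-s}n^{-\kappa}$ always gives a restriction. The list consists of all outcomes.

Fix $x\in P$ and a cell $t$. The cells that agree with $t$ exactly on the indices in $I$ have total $x$-value at most $n^{\max\{0,h-|I|\}}$. Each of them falls in the row of $t$ with probability at most

$$n^{-\zeta([s]\setminus I)}\le n^{-\max\{0,h-|I|\}}.$$

So the sum $X_t$ of $x$ over the row of $t$ has mean at most $2^s$. The same holds for the sum $X'_t$ over its column.

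The vector $x'_t=\theta x_t/(X_t+X'_t)$, with $0/0=0$, belongs to the restriction. By Jensen's inequality, $\mathbb Ex'_t\ge2^{-s-1}\theta x_t$. For every $c\ge0$, some member of the list therefore has value at least $2^{-s-1}\theta\operatorname{opt}_P(c)$. ∎

For axial and planar problems,

$$\kappa(s,1)=\kappa(s,s-1)=1-\frac1{\lceil s/2\rceil}.$$

Indeed, both cases amount to maximizing $\min_l\max\{a_l,a'_l\}$ over two probability vectors $a,a'$. One of the two vectors must serve at least $\lceil s/2\rceil$ coordinates, and an even split attains the resulting bound.

**Remark.** Independence cannot be omitted from Theorem 2. Take $s=3$ and $h=1$ in Theorem 4. Let $c$ be the indicator of a uniformly chosen diagonal $\{(i,i+\alpha,i+\beta):i\in\mathbb Z_n\}$. A unit flow over $n^2$ parallel arcs, one for each diagonal, always earns $n$.

Now take any two-index restriction $P'$. The diagonals partition $T$. Let $\xi_t$ be the value of cell $t$ in an optimal solution over $P'$ for its own diagonal, and put $p=n^{-2}$. Then $p\xi\in P'$, and the expected profit of $P'$ is $\sum_tp\xi_t$. By Lemma 1, this is at most $3\,\mathbb E\operatorname{opt}_{P'}(1_\sigma)$. By Theorem 3, the latter is $O(\sqrt n\ln^4n)$.

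## 6. CONCLUSION

We have examined the question of [6] about wider concepts of reduction, for all affine reductions whose networks are fixed before the profits are known. For problems with upper bounds and independent nonnegative profits, these reductions gain at most a factor $O(\ln^3m\,\ln^5N)$ over a single two-index transportation problem. The hidden constant depends only on the number of constraint families. A gain of a fixed power of $N$ therefore requires $\exp(N^{\Omega(1)})$ arcs.

For uniform problems with independent, identically distributed 0–1 profits, formula (18) turns the yes-or-no criterion of 2-embeddedness into a measure of what flows can achieve for every structure $M$. For the structures of Theorem 4, it also gives the worst-case exponent.

The worst-case exponent for general $M$ remains open, since dependent profits may be harder than independent ones. Theor 2 does not treat positive lower bounds on subsums, and its proof gives no efficient way to find the restriction. We have not tried to minimize the powers of the logarithms.
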